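# Which action earned that reward? Minimax policy gradient estimation when sparse contributions must be learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Contribution Analysis (COCOA) [1] lowers the variance of policy gradients by crediting each action only with the rewards it influences. Its guarantees assume exact contribution coefficients. We study how much of the gain survives in the worst case when these influences must be learned from $n$ episodes.

Consider $H$ binary decisions followed by $H$ rewards in $\{\pm1\}$, each depending on at most one decision. An agent told the dependencies estimates the gradient with mean squared error at most $H/n$. We prove that any agent not told them incurs $\Omega(H^{3/2}\sqrt{\log H}/n)$ in some such environment, however it explores. This rate is attained once $n$ exceeds a polynomial in $H$.

More generally, take $d$ parameters, $m$ subtasks and $K$ influential pairs, with per-subtask gradient noise of covariance at most the identity. For $\sqrt{m\log d}\ll K\ll d\sqrt m$, $\log d\le m^{1/6}$ and polynomially large $n$, the minimax error is
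$$(c_*+o(1))\,\frac Kn\sqrt{2m\log(d\sqrt m/K)},\qquad c_*=\max_{x>0}\frac{x}{\sqrt{e^x-1}}\approx0.8047 .$$
If instead $K\gg d\sqrt m$, REINFORCE is asymptotically minimax, even though almost all contribution coefficients may be zero.

## 1 Introduction

An agent that collects many rewards in one episode has to work out which of its actions produced each of them. REINFORCE [3] multiplies every action's score by all later rewards, so each unrelated reward adds noise. Building on Hindsight Credit Assignment [2], Meulemans et al. [1] introduced COCOA, which weights each action–reward pair by a contribution coefficient. Unrelated pairs receive weight zero, and their noise disappears.

The theory in [1] treats the coefficients as given, whereas an agent has to learn them. The experiments of [1] suggest that this can be cheap. Section 4.2 of that paper explains them by arguing that additional distractor rewards make value functions harder to learn, but leave the difficulty of learning coefficients unchanged. We ask how far this advantage can be pushed, by COCOA or by any other algorithm.

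The obstacle is that a gradient adds up many contributions. One action may influence many rewards, each too weakly to be noticed. The missed contributions can share a sign, so that their errors accumulate coherently. For a single sum, this effect is known from sparse functional estimation [7–9]. We determine its size when a whole gradient shares one budget of nonzero contributions and the learner interacts freely with the environment.

Table 1 summarizes the simplest case. Section 3 treats general MDPs under a covariance bound. For large samples it gives the exact minimax constant in a sparse regime, and the density of contributions beyond which REINFORCE cannot be improved. Section 4 turns to task interleaving, including a lower bound for learning a good policy.

| Estimator | Worst-case $n\times$ mean squared error |
|---|---|
| COCOA with exact coefficients | $0$ |
| REINFORCE restricted to the true dependencies | at most $H$ |
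| Any learner, any $n$ | $\Omega(H^{3/2}\sqrt{\log H})$ |
| Our estimator, $n\ge 2H^{14}$ | $O(H^{3/2}\sqrt{\log H})$ |
| Any on-policy estimator treating each pair separately | at least $H^2/11$ |

**Table 1: The cost of learning contributions.** There are $H$ binary decisions and $H$ rewards in $\{\pm1\}$, each depending on at most one decision (Theorem 5 and Proposition 6).

## 2 Background and notation

We work with finite episodic MDPs and a policy $\pi_\theta$, $\theta\in\mathbb R^d$. The target is the gradient $g=\nabla_\theta V^\pi(s_0)$ at a given parameter. Rewards are paid only at steps where the policy makes no decision. This can always be arranged by inserting a payment step. Logarithms are natural unless marked otherwise.

Following [1], each step emits a rewarding outcome $U_t$ that is *fully predictive*: given $U_k$, the law of $R_k$ depends neither on $k$ nor on the starting state and action. The contribution coefficient of action $a$ in state $s$ to an outcome $o$ is
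$$w(s,a,o)=\frac{\sum_{k\ge1}p^\pi(U_{t+k}=o\mid S_t=s,A_t=a)}{\sum_{k\ge1}p^\pi(U_{t+k}=o\mid S_t=s)}-1 .$$
The COCOA estimator is $\sum_t\sum_a\nabla_\theta\pi(a\mid S_t)\sum_{k>t}w(S_t,a,U_k)R_k$. It is unbiased by [1, Theorem 1].

We group the outcomes into $m$ known *subtasks* $\mathcal U_1,\dots,\mathcal U_m$, for example one per rewarding object. Let $V_u$ be the expected total reward from subtask $u$. The *credit matrix* $J\in\mathbb R^{d\times m}$ has entries $J_{ju}=\partial V_u/\partial\theta_j$, so $g_j=\sum_uJ_{ju}$. Applying the unbiasedness theorem to one subtask gives
$$J_{ju}=\mathbb E\sum_t\sum_a\partial_j\pi(a\mid S_t)\sum_{k>t}w(S_t,a,U_k)R_k\mathbf 1\{U_k\in\mathcal U_u\}.$$
Thus $J_{ju}=0$ whenever the actions governed by $\theta_j$ have zero contribution to subtask $u$.

Each on-policy episode provides an unbiased REINFORCE estimate of this entry,
$$X_{ju}=\sum_t\partial_j\log\pi(A_t\mid S_t)\sum_{k>t}R_k\mathbf 1\{U_k\in\mathcal U_u\}.$$
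We write $X_j\in\mathbb R^m$ for the $j$th row.

## 3 The cost of learning contributions

### 3.1 Sparse contribution problems

**Definition 1 (Sparse contributions).** For $B\ge1$, the class $\mathcal M_B(d,m,K)$ consists of the problems above in which $J$ has at most $K$ nonzero entries, $|X_{ju}|\le B$, and $\operatorname{Cov}(X_j)\preccurlyeq I_m$ for every $j$.

The covariance condition fixes the noise scale and limits correlations between subtasks. The dynamics are otherwise arbitrary.

**Definition 2 (Minimax error).** A learner knows the spaces, policy, subtasks and class parameters. It plays $n$ episodes, choosing actions by any randomized rule that depends on its past observations, and returns $\hat g$. We set
$$\mathfrak R=\inf_{\text{learners}}\ \sup_{\mathcal M_B(d,m,K)}\ n\,\mathbb E\|\hat g-g\|^2 .$$

This includes learners that fit hindsight models, critics or forward models. The factor $n$ makes $\mathfrak R$ comparable to the variance of a single-episode estimator.

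There are two immediate benchmarks. REINFORCE averages $\sum_uX_{ju}$ and achieves at most $dm$. An agent told the support of $J$ sums only over that support and achieves at most $K$.

### 3.2 The interleaving environment

Our lower bounds use a variant of the task interleaving environment of [1, 4]. It is specified by a scale $\rho\in(0,1]$ and a matrix $C\in\mathbb R^{d\times m}$ with $\sum_j|C_{ju}|\le1$ for each $u$.

The agent first visits $d$ query rooms and chooses $A_j\in\{\pm1\}$ in room $j$. It then visits $m$ answer rooms. Room $u$ pays $\rho Y_u$, where the signs $Y_u$ are independent given the actions and
$$\mathbb E[Y_u\mid A]=\sum_jC_{ju}A_j .$$
The state records the room and the past actions. The outcome in answer room $u$ is $(u,Y_u)$, and it belongs to subtask $u$. The policy is $\pi(a\mid\text{room }j)\propto e^{\theta_ja}$, evaluated at $\theta=0$.

**Proposition 1.** *In this environment $J=\rho C$, and the coefficients from query room $j$ to subtask $u$ vanish whenever $C_{ju}=0$. Suppose that $C$ has at most $K$ nonzero entries and $\rho^2(1+\|C\|_{\rm op}^2)\le1$. Then the problem lies in $\mathcal M_1(d,m,K)$. If also $\sum_j|C_{ju}|\le\frac12$ for all $u$, COCOA with exact coefficients has single-episode mean squared error at most $\|C\|_F^2$.*

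### 3.3 The exact minimax error

Asymptotic statements refer to sequences of parameters $(d,m,K,B,n)$ with $K\ge1$. Put
$$L=\log\frac{d\sqrt m}{K},\qquad \Delta=\frac{\min(K,d\sqrt m)}m+\log m .$$
The lower bounds in this section assume
$$m\to\infty,\qquad \log d\le m^{1/6},\qquad \frac{n}{\Delta\big(\Delta+\sqrt{m\log 2d}\big)}\to\infty. \tag{A}$$
For $d=m=K=H$, the last condition is $n\gg\sqrt H\log^{3/2}H$.

Let $x_*\approx1.5936$ maximize $x/\sqrt{e^x-1}$. Write $v_*=e^{x_*}-1$ and $c_*=x_*/\sqrt{v_*}\approx0.8047$.

**Theorem 2 (Lower bound).** *Assume (A), $L\to\infty$ and $K/\sqrt{mL}\to\infty$. Then*
$$\mathfrak R\ge(c_*-o(1))\,K\sqrt{2mL}.$$
*The bound already holds over interleaving environments in which COCOA with exact coefficients has single-episode mean squared error $o(K)$.*

**Theorem 3 (Matching upper bound).** *Assume $m\to\infty$, $\log d\le m^{1/6}$, $L\to\infty$ and $n\ge d^2m^8B^4$. An explicit estimator using only on-policy episodes satisfies, uniformly over $\mathcal M_B(d,m,K)$,*
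$$n\,\mathbb E\|\hat g-g\|^2\le(c_*+o(1))\,K\sqrt{2mL}.$$

**Why is the cost polynomial?** In Gaussian noise, estimating a sparse matrix without knowing its support costs only a logarithmic factor [15]. The following heuristic shows why its row sums are harder. Appendices B and C give the proofs.

Suppose that an action influences $s$ unknown rewards, each by $\sqrt{x/n}$. The total log-likelihood evidence for this is about $s^2(e^x-1)/(2m)$. About $K/s$ of the $d$ actions can be of this kind, so singling them out takes evidence of about $L$. They therefore stay hidden up to $s=\sqrt{2mL/(e^x-1)}$. Missing all of them costs
$$\frac Ks\cdot s^2x=K\sqrt{2mL}\,\frac{x}{\sqrt{e^x-1}},$$
which is largest at $x=x_*$.

**Pooling weak evidence.** The estimator in Theorem 3 keeps large estimated contributions individually. It accepts or discards an action's small contributions together, using a test that adds their exponentials across subtasks. Proposition 6 shows that estimators which treat each pair separately lose a polynomial factor.

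### 3.4 When REINFORCE cannot be improved

**Theorem 4.** *Assume (A). If $K\ge\kappa d\sqrt m$ for a fixed $\kappa>0$, then*
$$\liminf\frac{\mathfrak R}{dm}\ge\sup_{x>0}\frac{x}{e^x-1+16\pi^2/\kappa^2}>0 .$$
*If $K/(d\sqrt m)\to\infty$, then $\mathfrak R=(1-o(1))\,dm$.*

The bound in Theorem 3 is of order $dm\,e^{-L}\sqrt L=o(dm)$. Hence, under (A) and for $n\ge d^2m^8B^4$, we have $\mathfrak R=o(dm)$ if and only if the fraction $K/(dm)$ of influential pairs is $o(m^{-1/2})$. A vanishing fraction is not enough.

## 4 Analysis of task interleaving

### 4.1 One cause per reward already forces a polynomial loss

Let $\mathcal O_H$ be the set of interleaving environments with $d=m=H$, $\rho=1$, and at most one nonzero entry in each column of $C$. We impose no covariance condition here.

**Theorem 5.** *On $\mathcal O_H$, COCOA with exact coefficients has zero variance, and an agent told the support of $C$ achieves $n\,\mathbb E\|\hat g-g\|^2\le H$. There are absolute constants $c,H_0>0$ such that, for all $H\ge H_0$, all $n\ge1$ and every learner,*
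$$\sup_{\mathcal O_H}n\,\mathbb E\|\hat g-g\|^2\ge c\,H^{3/2}\sqrt{\log H}.$$
*For $H\ge H_0$ and $n\ge2H^{14}$, some learner achieves at most $4H^{3/2}\sqrt{\log H}$.*

### 4.2 Learning each coefficient separately leaves a quadratic error

Call an estimator *pairwise* if it uses on-policy episodes $i=1,\dots,n$ and has the form
$$\hat g_j=\sum_u\phi_{ju}\big((A_j^i,Y_u^i)_{i\le n}\big)$$
for arbitrary functions $\phi_{ju}$. REINFORCE is pairwise. So is COCOA with a separate hindsight table for each query room and subtask, however each table is smoothed or thresholded.

**Proposition 6.** *For all $H,n\ge1$, every pairwise estimator has $\sup_{\mathcal O_H}n\,\mathbb E\|\hat g-g\|^2\ge H^2/11$.*

### 4.3 At the threshold, the loss extends to policy learning

Now let the learner return a policy. Its *suboptimality* is the optimal expected return minus the expected return of that policy.

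**Proposition 7.** *Assume (A) and $K\ge d\sqrt m$, and consider the interleaving environments in $\mathcal M_1(d,m,K)$. Every learner has worst-case expected suboptimality at least $(\frac16-o(1))\,d\sqrt{m/n}$. A learner that sees only its actions and the total return achieves $2d\sqrt{m/n}$. An agent told the support achieves $2\sqrt{dK/n}$.*

At $K=\lceil d\sqrt m\rceil$, knowing the support therefore saves a factor of order $\sqrt m$ in episodes. Observing the rewards separately saves only a constant factor in the worst case.

## 5 Discussion

Our bounds do not contradict the experiments of [1]. Those environments have a few strong dependencies, whereas our hard instances have many dependencies of size $n^{-1/2}$. The results show that sparse contributions and low variance with exact coefficients do not together guarantee an equally accurate learned estimator. Such a guarantee needs more, for example a minimum effect size or prior knowledge of the dependencies.

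Several questions remain. Our upper bound needs far more episodes than our lower bounds, because it passes through a crude Gaussian approximation. We do not determine the minimax error for $K=O(\sqrt{mL})$, or its constant for $K\asymp d\sqrt m$. For policy learning, we prove a lower bound only when $K\ge d\sqrt m$.

**Concluding remarks.** Disentangling rewards can improve on REINFORCE by a polynomial factor even when the dependencies are unknown. In the regimes studied here, Theorems 2–4 give the exact worst-case limit of that improvement.

# Supplementary Materials

## A Related work

Spooner et al. [5] remove unrelated rewards from a policy gradient using an influence network. Le and Ta [6] derive sample complexity gains from dependence graphs between agents. Both correspond to our known-support benchmark. Paczolay et al. [17] prove lower bounds for policy optimization with black-box feedback, which concern a different source of difficulty. We know of no earlier minimax analysis of learned contribution coefficients.

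The closest mathematical work concerns the sum of an $s$-sparse vector in $\mathbb R^m$ observed in unit Gaussian noise. Following Cai and Low [7], Collier, Comminges and Tsybakov [8] found the rate $s^2\log(1+m/s^2)$. The transition at $\sqrt m$ is theirs. Applied row by row, their bound gives order $K\sqrt m$ in a non-interactive Gaussian version of our problem, for $\sqrt m\le K\le d\sqrt m$.

Collier et al. [9] showed that adapting to an unknown $s$ changes the rate to $s^2\log(1+m\log m/s^2)$. Our factor $\sqrt L$ comes from the same tension between accuracy at zero and accuracy elsewhere; see also [11]. Xie and Huang [16] treat general scalar linear functionals. Collier and Dalalyan [10] study row sums of matrices with few nonzero *columns*, and also find entrywise thresholding suboptimal.

These results give rates up to constant or logarithmic factors. We obtain the exact constant under a global budget of nonzero entries, with lower bounds for interactive learners and an upper bound for general MDPs. Sparse mixture priors and tests that sum likelihood ratios are classical tools from signal detection [12], and we borrow both.

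## B Proofs of the lower bounds

### B.1 Proof of Proposition 1

At $\theta=0$ the score in room $j$ is $A_j$. Hence $X_{ju}=\rho A_jY_u$, $J=\rho C$, and
$$\operatorname{Cov}(X_j)\preccurlyeq\rho^2\,\mathbb E[YY^\top]\preccurlyeq\rho^2(I+C^\top C).$$
This gives the membership claim.

Put $b_{ju}=\sum_{l<j}C_{lu}A_l$. At the state $S_j$ of query room $j$, the outcome $(u,y)$ has probability $(1+yb_{ju})/2$. Therefore
$$w(S_j,a,(u,y))=\frac{y\,a\,C_{ju}}{1+yb_{ju}} .$$
Since $\partial_j\pi(a\mid S_j)=a/2$, coordinate $j$ of COCOA equals
$$\rho\sum_u\frac{C_{ju}}{1+Y_ub_{ju}} . \tag{1}$$

If $|b_{ju}|\le\frac12$, its error is
$$-\rho\sum_uC_{ju}\frac{b_{ju}}{1-b_{ju}^2}(Y_u-b_{ju}),$$
and each fraction has magnitude at most one. Given $S_j$, the vector $(Y_u-b_{ju})_u$ is centered with covariance at most $I+C^\top C$. The mean squared error is thus at most $\sum_uC_{ju}^2$. Summing over $j$ finishes the proof. ∎

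### B.2 Reducing interaction to independent signs

**Lemma 8.** *Fix all rows of $C$ except row $j$. Let $F$ be a set of columns and $0\le\delta<1$, with $\sum_{l\ne j}|C_{lu}|\le\delta$ for $u\in F$. Suppose row $j$ vanishes outside $F$ and $|C_{ju}|\le1-\delta$.*

*Then the output of any learner can be simulated from independent signs $\omega_{iu}$, $i\le n$, $u\in F$, with means $C_{ju}/(1-\delta)$. The simulation uses no other information about row $j$.*

*Proof.* Run the learner. After its $d$ choices in episode $i$, compute $b=\sum_{l\ne j}C_{lu}A_l$ for each $u$. If $u\notin F$, draw $Y_u$ with mean $b$. If $u\in F$, set $Y_u=A_j\omega_{iu}$ with probability $1-\delta$, and otherwise draw a fresh sign with mean $b/\delta$.

The signs for episode $i$ are independent of the earlier episodes and of the current actions. So the $Y_u$ are conditionally independent with the correct means. ∎

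Let $P_q$ be the law of these signs when the entries of row $j$ in $F$ independently equal $\varepsilon$ with probability $q$, and zero otherwise. Its density with respect to $P_0$ is
$$\Lambda=\prod_{u\in F}\big(1+q(\ell_u-1)\big),\qquad \ell_u=\prod_{i\le n}\Big(1+\frac{\varepsilon\,\omega_{iu}}{1-\delta}\Big).$$
We have $\mathbb E_0\ell_u=1$ and
$$\mathbb E_0(\ell_u-1)^2\le v:=\exp\Big(\frac{n\varepsilon^2}{(1-\delta)^2}\Big)-1 .$$

With $D=|F|q^2v$, it follows that
$$\mathbb E_q\log\Lambda\le\frac{(1+q)D}2,\qquad \operatorname{Var}_q(\log\Lambda)\le D. \tag{2}$$
To see this, apply the following inequalities, valid for $z\ge-q>-1$, to $z=q(\ell_u-1)$ and sum over the independent columns:
$$(1+z)\log(1+z)\le z+\tfrac{1+q}2z^2,\qquad (1+z)\log^2(1+z)\le z^2 .$$

Write $N_j$ for the number of nonzero entries in row $j$.

**Lemma 9.** *In the setting of Lemma 8, let row $j$ be zero with probability $1-p\ge\frac12$. Otherwise let its entries in $F$ be independent, equal to $\varepsilon>0$ with probability $q$ and to zero otherwise. Put $s=|F|q$, fix $\eta\in(0,1)$, and suppose*
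$$h:=\log\frac{\eta^2}{2p}-\frac{(1+q)D}2>0 .$$
*Then every learner satisfies*
$$\mathbb E\big[(\hat g_j-g_j)^2\mathbf 1\{N_j\le2s\}\big]\ge(1-\eta)^4\,p\,(\rho\varepsilon s)^2\Big(1-\frac D{h^2}-\frac1{\eta^2s}\Big).$$

*Proof.* Let $a=(1-\eta)\rho\varepsilon s$ and $G=\{|\hat g_j|>\eta a\}$. Split according to whether $\Lambda$ exceeds $\eta^2/(2p)$. By (2) and Chebyshev's inequality,
$$P_q(G)\le\frac{\eta^2}{2p}P_0(G)+\frac D{h^2}.$$

In the zero component of the prior, the loss on $G$ is at least $\eta^2a^2$. In the other component, $|N_j-s|\le\eta s$ except with probability at most $1/(\eta^2s)$. On that event $g_j\ge a$, so the loss outside $G$ is at least $(1-\eta)^2a^2$. The expectation is therefore at least
$$\tfrac12\eta^2a^2P_0(G)+p(1-\eta)^2a^2\Big(1-P_q(G)-\frac1{\eta^2s}\Big).$$
After substituting the bound on $P_q(G)$, the coefficient of $P_0(G)$ is nonnegative. Dropping that term gives the claim. ∎

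### B.3 Keeping the random environments in the class

The priors for Theorems 2 and 4 and Proposition 7 have the following properties, for constants $c,x>0$.

- Rows are independent, and nonzero entries have magnitude $\varepsilon=\sqrt{x/n}$.
- The support of each row is a mixture of i.i.d. Bernoulli patterns with rate at most $s/m$, where $\sqrt m/c\le s\le c\sqrt{m\log2d}$.
- Each column has at most $c\Delta$ nonzero entries in expectation.

Put $\Delta'=6c\Delta+2\log_2m$. Let $\mathcal E_j$ be the event that, after deleting row $j$, each row has at most $2s$ nonzero entries and each column has at most $\Delta'$.

For a binomial variable $N$, Chernoff's bounds give $\mathbb P(N>2s)\le e^{-s/3}$ if $\mathbb EN\le s$, and $\mathbb P(N\ge t)\le2^{-t}$ if $t\ge6\,\mathbb EN$. Hence, by (A),
$$\mathbb P(\mathcal E_j)\ge1-de^{-s/3}-1/m\to1 .$$

Set
$$\delta=(\Delta'+1)\varepsilon,\qquad \rho^{-2}=1+2s(\Delta'+1)\varepsilon^2 .$$
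By (A), $\delta\to0$, $\rho\to1$ and $v\to e^x-1$. On $\mathcal E_j$, Lemma 8 applies with $F=\{1,\dots,m\}$.

The squared operator norm of $C$ is at most the product of its largest absolute row and column sums. So on $\mathcal E_j\cap\{N_j\le2s\}$ we have $\rho^2(1+\|C\|_{\rm op}^2)\le1$. Proposition 1 then applies, provided that $C$ has at most $K$ nonzero entries.

Finally, let $\mathcal A_j$ be any events, determined by $C$, on which the environment belongs to the class under consideration. Then
$$\sup\,\mathbb E\|\hat g-g\|^2\ge\sum_j\mathbb E_{\rm prior}\big[(\hat g_j-g_j)^2\mathbf 1_{\mathcal A_j}\big]. \tag{3}$$

### B.4 Proof of Theorem 2

Fix $\eta\in(0,\frac14)$ and take $x=x_*$. Set
$$s=(1-\eta)\sqrt{\frac{2mL}{v_*}},\qquad q=\frac sm,\qquad p=\frac{(1-\eta)K}{ds}.$$
Draw the rows independently from the prior of Lemma 9. Eventually $K\ge\sqrt m$, so $L\le\log d$ and $q\to0$. Each column has at most $K/m$ nonzero entries in expectation, so Section B.3 applies.

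The number of nonzero entries outside row $j$ has mean at most $(1-\eta)K$. Its variance is at most $dp(s^2+s)\le K(s+1)$. Since $s=o(K)$, this number is at most $K-2s$ with probability tending to one. Add this requirement to $\mathcal E_j$, and put $\mathcal A_j=\mathcal E_j\cap\{N_j\le2s\}$.

On $\mathcal A_j$, the environment lies in $\mathcal M_1(d,m,K)$. By Proposition 1, exact COCOA has single-episode error at most $x_*K/n=o(K)$ there.

We have $\log(1/p)=L+\frac12\log L+O(1)$ and $D/2=(1+o(1))(1-\eta)^2L$. Thus $h\ge\eta L$ eventually, and the last factor in Lemma 9 tends to one.

Apply that lemma conditionally on the other rows, and use (3):
$$\mathfrak R\ge(1-o(1))(1-\eta)^4\,dp\,x_*s^2=(1-o(1))(1-\eta)^6\,c_*K\sqrt{2mL}.$$
Since $\eta$ is arbitrary, the theorem follows. ∎

### B.5 Proof of Theorem 4

We use the van Trees inequality [13]. Consider a smooth family on a finite sample space with Fisher information $\mathcal I(q)$, and a continuously differentiable prior density $\varphi$ that vanishes at the endpoints of its interval. Then every estimator $\tilde q$ satisfies
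$$\mathbb E(\tilde q-q)^2\ge\Big(\mathbb E\,\mathcal I(q)+\int\varphi'^2/\varphi\Big)^{-1}.$$

Fix $x>0$, and put $s=\kappa\sqrt m/2$ and $\bar q=s/m$. For each row independently, draw $q$ with density $(2/\bar q)\sin^2(\pi q/\bar q)$ on $[0,\bar q]$. Then make each entry equal to $\varepsilon$ with probability $q$, and zero otherwise.

Section B.3 applies. On $\mathcal A_j=\mathcal E_j\cap\{N_j\le2s\}$ there are at most $2sd\le K$ nonzero entries.

Condition on the other rows, within $\mathcal E_j$, and use Lemma 8. The prior information is $4\pi^2/\bar q^2=16\pi^2m/\kappa^2$, and
$$\mathcal I(q)=m\,\mathbb E_0\frac{(\ell_u-1)^2}{1+q(\ell_u-1)}\le\frac{mv}{1-\bar q}.$$
Let $\tilde N$ be $\hat g_j/(\rho\varepsilon)$ clipped to $[0,m]$. Clipping only moves it closer to $N_j=g_j/(\rho\varepsilon)$. The van Trees inequality gives
$$\mathbb E(\tilde N-mq)^2\ge\frac{(1-o(1))\,m}{e^x-1+16\pi^2/\kappa^2}.$$

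Since $\mathbb E(N_j-mq)^2\le s=o(m)$, the same bound holds for $\mathbb E(\tilde N-N_j)^2$. The event $N_j>2s$ contributes at most $m^2e^{-s/3}=o(1)$. Multiplying by $n\rho^2\varepsilon^2\to x$ and using (3) proves the first claim.

For the second claim, let $\kappa\to\infty$ and then $x\to0$. REINFORCE supplies the upper bound $dm$. ∎

### B.6 Proof of Theorem 5, except its last claim

In $\mathcal O_H$, $C_{ju}\ne0$ implies $b_{ju}=0$, so (1) equals $g_j$ exactly. The signs $A_jY_u$ with $C_{ju}\ne0$ are independent and have means $C_{ju}$. Summing them gives the known-support bound $H$.

For the lower bound, put
$$\varepsilon=n^{-1/2},\qquad q=\tfrac14\sqrt{\log H/H},\qquad p=\frac1{4Hq}.$$
Draw a set $\mathcal T$ containing each row independently with probability $p$. If $|\mathcal T|q>1$, set $C=0$. Otherwise each column independently selects one row of $\mathcal T$, each with probability $q$, or no row with the remaining probability. Selected entries equal $\varepsilon$. Every resulting environment lies in $\mathcal O_H$.

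Fix $j$. Condition on $\mathcal T'=\mathcal T\setminus\{j\}$ and on all other rows, and let $F$ be the set of columns that they leave empty. With probability tending to one as $H\to\infty$, we have $|\mathcal T'|q\le\frac12$ and $|F|\ge H/3$.

On this event, the likelihood of the other rows does not depend on whether $j\in\mathcal T$. So $j\in\mathcal T$ still has probability $p$. In that case the columns of $F$ select $j$ independently, with probability
$$q'=\frac q{1-|\mathcal T'|q}\in[q,2q].$$

Apply Lemma 9 with rate $q'$, $\delta=0$, $v=e-1$ and $\eta=\frac14$. Here $D\le\frac{e-1}4\log H$, $h\ge\frac14\log H-O(1)$ and $s\ge Hq/3$. The last factor in the lemma tends to one, uniformly in $n$. Summing over $j$ gives
$$\sup_{\mathcal O_H}n\,\mathbb E\|\hat g-g\|^2\ge(1-o(1))\Big(\frac34\Big)^4Hp\Big(\frac{Hq}3\Big)^2\ge c\,H^{3/2}\sqrt{\log H}.\qquad∎$$

### B.7 Proof of Proposition 6

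Let $r$ be the supremum in the statement. Under $C=0$, the variables $\phi_{j1},\dots,\phi_{jH}$ are independent given the actions. Put $\sigma_{ju}^2=\mathbb E_0\operatorname{Var}_0(\phi_{ju}\mid\text{actions})$. Then $\sum_{j,u}\sigma_{ju}^2\le r/n$, so some row $j$ has $\sum_u\sigma_{ju}^2\le r/(nH)$.

Consider the environment in which all entries of this row equal $n^{-1/2}$ and all other entries vanish. Write $\mathbb E_1$ for its expectation. Its gradient has $g_j=H/\sqrt n$.

The data of pair $(j,u)$ have likelihood ratio $\ell_u=\prod_i(1+A_j^iY_u^i/\sqrt n)$. This ratio has conditional mean one given the actions, and variance at most $e-1$. By Cauchy–Schwarz,
$$|\mathbb E_1\hat g_j-\mathbb E_0\hat g_j|\le\sqrt{e-1}\sum_u\sigma_{ju}\le\sqrt{(e-1)r/n}.$$
The bias in each environment is at most $\sqrt{r/n}$. Hence $H\le(2+\sqrt{e-1})\sqrt r$, and $(2+\sqrt{e-1})^2<11$. ∎

### B.8 Proof of Proposition 7

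Any policy has value $\sum_jg_j\,\mathbb EA_j$. Its suboptimality is therefore $2\sum_j|g_j|\,\mathbb P(A_j\ne\operatorname{sign}g_j)$.

Playing $A_j=\operatorname{sign}\hat g_j$ costs at most $2\sum_j|\hat g_j-g_j|\le2\sqrt d\,\|\hat g-g\|$. The two benchmarks of Section 3.1 now give both upper bounds. REINFORCE uses only the actions and the total return in this environment.

For the lower bound, take $x=1$, $s=\sqrt m/2$ and $q=s/m$. Each row draws a uniform sign $z_j$. Its entries independently equal $z_j\varepsilon$ with probability $q$, and zero otherwise. Section B.3 applies, and $2sd\le K$.

On $\mathcal E_j$, use Lemma 8. For either value of $z_j$, (2) bounds the Kullback–Leibler divergence of the signs from $P_0$ by $(e-1)/8+o(1)$. By Pinsker's inequality and the triangle inequality, the two laws are eventually within total variation
$$\tfrac12\sqrt{e-1}+o(1)\le\tfrac23 .$$
So the returned policy plays $A_j\ne z_j$ with probability at least $\frac16$.

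Also $N_j/s\to1$ in probability. Row $j$ therefore contributes at least $(\frac16-o(1))\,2\rho\varepsilon s$ to the expected suboptimality on $\mathcal E_j\cap\{N_j\le2s\}$. Summing as in (3) proves the claim. ∎

## C Proofs of the upper bounds

### C.1 The estimator for one row

Write $[y]_t$ for $y$ clipped to $[-t,t]$, and let $\xi_0$ be a standard normal variable. For large $L$, set
$$\lambda=\sqrt{2mL},\quad\lambda_0=\sqrt m\,L^{-1/4},\quad M=2\sqrt{\log L},\quad\tau=2\sqrt L,\quad\eta=L^{-1/10},\quad\mu=\sqrt{x_*}.$$
For $y\in\mathbb R^m$, split $\sum_uy_u=P+Z+W$ into large, intermediate and small parts:
$$P=\sum_u(y_u-[y_u]_\tau),\qquad Z=\sum_u([y_u]_\tau-[y_u]_M),\qquad W=\sum_u[y_u]_M .$$
With $f(t)=\exp(\mu[t]_{2M}-\mu^2/2)$, define the pooled statistics
$$Q_\pm=\frac1{\sqrt{v_*}}\sum_u\big(f(\pm y_u)-\mathbb Ef(\xi_0)\big),\qquad Q=\max(Q_+,Q_-,|W|).$$
Let $\gamma=0$ for $Q\le(1+2\eta)\lambda$ and $\gamma=1$ for $Q\ge(1+3\eta)\lambda$, with linear interpolation in between. The estimator is
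$$T(y)=P+(Z-[Z]_{\lambda_0})+\gamma W .$$

**Lemma 10.** *For every $\epsilon\in(0,1)$ there is $L_0$ such that the following holds for $L\ge L_0$ and $m\ge L^5$. The map $T$ is $m$-Lipschitz. If $\nu\in\mathbb R^m$ has $s\ge0$ nonzero entries and $\xi\sim N(0,I_m)$, then*
$$\mathbb E\Big(T(\nu+\xi)-\sum_u\nu_u\Big)^2\le(1+2\epsilon)\,c_*s\lambda+me^{-L}.$$

*Proof.* All $o(\cdot)$ terms refer to $L\to\infty$ and are uniform in $m\ge L^5$ and $\nu$. Call a random variable *negligible* if its second moment is $o(s\lambda+me^{-L})$.

Put $\beta=e^{2\mu M}=L^{o(1)}$. Each summand of $Q_\pm$ and $W$ is bounded by $\beta$ in absolute value. If $\nu_u=0$, the summand is centered and has variance at most one. For $Q_\pm$, this holds because $f(\xi_0)$ is a clipped version of $e^{\mu\xi_0-\mu^2/2}$, whose variance is $v_*$.

The statistic $Q$ is $\mu\beta\sqrt m$-Lipschitz, and $|W|\le mM$. So $T$ has Lipschitz constant at most
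$$3\sqrt m+\frac{mM\,\mu\beta\sqrt m}{\eta\lambda}=o(m).$$

We have $\sum_u\nu_u=\mathbb EP+\mathbb EZ+\mathbb EW$, and treat the three parts in turn. We use that $\mathbb E(\xi_0-[\xi_0]_t)^2\le e^{-t^2/2}$, and that a 1-Lipschitz function of $\xi_0$ has variance at most one.

**Large part.** Since $\operatorname{Var}P\le s+me^{-2L}$, the error $P-\mathbb EP$ is negligible.

**Intermediate part.** Write $Z=Z_0+Z_1$, summing over the zero and nonzero coordinates of $\nu$ respectively. Then $\mathbb EZ_0=0$, $|Z_1|\le s\tau$ and $\operatorname{Var}Z_1\le s$. Considering separately whether $|Z_1|\le\lambda_0/2$ gives
$$\big|Z-[Z]_{\lambda_0}-Z_1\big|\le3\min(|Z_1|,\lambda_0/2)+(|Z_0|-\lambda_0/2)_+ .$$
The square of the minimum is at most $s\tau\lambda_0/2=s\sqrt m\,L^{1/4}=o(s\lambda)$.

The summands of $Z_0$ are bounded by $\tau$ and have total variance at most $mL^{-2}$. Also $\tau\lambda_0/6\le mL^{-2}$. Bernstein's inequality gives
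$$\mathbb P(|Z_0|>\lambda_0/2)\le2e^{-L^{3/2}/16}.$$
Since $\mathbb EZ_0^4\le3m^2$, Cauchy–Schwarz yields $\mathbb E(|Z_0|-\lambda_0/2)_+^2=o(me^{-L})$. Hence $Z-[Z]_{\lambda_0}-\mathbb EZ$ is negligible.

**Small part.** Put $\bar W=\mathbb EW$ and $W'=W-\bar W$. By symmetry we may assume $\bar W\ge0$. The error is
$$\gamma W'-(1-\gamma)\bar W .$$
By Gaussian concentration, each tail of $W'$ beyond $t$ has probability at most $e^{-t^2/(2m)}$.

*Case 1: $s\le\eta\lambda/\beta$.* Here $\bar W^2\le s^2M^2=o(s\lambda)$. The nonzero coordinates contribute at most $\eta\lambda$ to each of $Q_+,Q_-,W,-W$. So $\gamma>0$ requires the zero coordinates to contribute more than $(1+\eta)\lambda$ to one of these four sums.

Since $\beta\lambda/m=o(\eta)$, Bernstein's inequality gives $\mathbb P(\gamma>0)\le4e^{-(1+\eta)L}$. Splitting at $|W'|=2\lambda$, we obtain
$$\mathbb E(\gamma W')^2\le16\lambda^2e^{-(1+\eta)L}+(8\lambda^2+4m)e^{-4L}=o(me^{-L}).$$
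The whole error is negligible.

*Case 2: $s>\eta\lambda/\beta$.* Now $m/(s\lambda)\le\beta/(2\eta L)\to0$. Any variable with second moment $O(m)$ is therefore negligible, including $\gamma W'$. It remains to bound $\bar W^2\,\mathbb P(\gamma<1)$.

If $\bar W\ge2\lambda$, then $\gamma<1$ implies $W'<-\bar W/4$. The quantity is then at most $\bar W^2e^{-\bar W^2/(32m)}\le32m$.

If $\bar W^2\le(1+\epsilon)c_*s\lambda$, the quantity is at most $(1+\epsilon)c_*s\lambda$.

The remaining possibility is
$$(1+\epsilon)c_*s\lambda<\bar W^2<4\lambda^2,$$
which implies $s\le5\lambda$. We show that $Q_+$ then detects the row. Let $a(t)=\mathbb E[t+\xi_0]_M$. Uniformly in $t\in\mathbb R$,
$$\mathbb Ef(t+\xi_0)\ge e^{\mu a(t)}-o(1). \tag{4}$$

To verify (4), first note that for $t\le M$, restricting to $\xi_0\le M$ gives
$$\mathbb Ef(t+\xi_0)\ge e^{\mu t}\,\mathbb P(\xi_0\le M-\mu)\ge e^{\mu t}-o(1).$$
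There are three ranges of $t$.

- For $t\ge0$, use $a(t)\le\min(t,M)$ and the monotonicity of $f$.
- For $-M/2\le t<0$, use $a(t)\le t+\mathbb E(\xi_0-M/2)_+=t+o(1)$.
- For $t<-M/2$, use $f>0$ and $e^{\mu a(t)}\le e^{\mu a(-M/2)}=o(1)$.

We also have $\mathbb Ef(\xi_0)\le1+o(1)$. By the definition of $c_*$, $e^z-1\ge z^2/c_*^2$ for $z\ge0$. Sum (4) over the support of $\nu$ and apply Jensen's inequality:
$$\mathbb EQ_+\ge\frac{s\,(e^{\mu\bar W/s}-1)}{\sqrt{v_*}}-o(\lambda)\ge\frac{\bar W^2}{c_*s}-o(\lambda)\ge\Big(1+\frac\epsilon2\Big)\lambda .$$
Eventually $\operatorname{Var}Q_+\le m+s\beta^2\le2m$ and $3\eta\le\epsilon/4$. Chebyshev's inequality gives
$$\bar W^2\,\mathbb P(\gamma<1)\le4\lambda^2\,\frac{2m}{(\epsilon\lambda/4)^2}=\frac{128m}{\epsilon^2}=o(s\lambda).$$

In every case, the total error consists of boundedly many negligible terms and at most one term with second moment at most $(1+\epsilon)c_*s\lambda$. The triangle inequality in $L^2$ completes the proof. ∎

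### C.2 Proof of Theorem 3

We use Zhai's theorem [14, Theorem 1.1]. Take $n$ i.i.d. centered vectors in $\mathbb R^m$ with covariance $\Sigma$ and norm at most $b$. Their sum divided by $\sqrt n$ is within quadratic Wasserstein distance $5\sqrt m\,b\,(1+\log n)/\sqrt n$ of $N(0,\Sigma)$.

Fix a row $j$, with covariance $\Sigma\preccurlyeq I$ and sample mean $\bar X_j$. Average $\frac12(X_j-X_j')(X_j-X_j')^\top$ over $\lfloor n/2\rfloor$ disjoint pairs of episodes. Project the result, in Frobenius norm, onto $\{S:0\preccurlyeq S\preccurlyeq I\}$, and call it $\hat\Sigma$. Then
$$\mathbb E\|\hat\Sigma-\Sigma\|_F=O(mB^2n^{-1/2}).$$

Draw an independent $\zeta\sim N(0,I_m)$ and return
$$\hat g_j=\frac{T(y_j)}{\sqrt n},\qquad y_j=\sqrt n\,\bar X_j+(I-\hat\Sigma)^{1/2}\zeta .$$

Positive semidefinite matrices satisfy $\|S^{1/2}-S'^{1/2}\|_{\rm op}^2\le\|S-S'\|_{\rm op}$. Replacing $\hat\Sigma$ by $\Sigma$ therefore changes $y_j$ by $O(mBn^{-1/4})$ in $L^2$. Combine this with Zhai's theorem for $b=2B\sqrt m$. The law of $y_j-\sqrt nJ_j$ is then within Wasserstein distance $O(mBn^{-1/4})$ of $N(0,I_m)$.

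Eventually $L\le\log d+\frac12\log m\le m^{1/5}$, so Lemma 10 applies with $\nu=\sqrt nJ_j$. The row sparsities sum to at most $K$, and $T$ is $m$-Lipschitz. Hence
$$\sqrt{n\,\mathbb E\|\hat g-g\|^2}\le\sqrt{(1+2\epsilon)c_*K\lambda+dme^{-L}}+O\big(\sqrt d\,m^2Bn^{-1/4}\big).$$
No independence between rows is needed.

The last term is $O(1)$ by the assumption on $n$, and $dme^{-L}=K\sqrt m=o(K\lambda)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### C.3 Proof of the last claim of Theorem 5

The preceding proof uses only that the observed matrices are i.i.d. and satisfy the conditions of Definition 1. We construct such matrices for $\mathcal O_H$.

Let $\hat C_{ju}$ be the average of $A_jY_u$ over the first $\lfloor n/2\rfloor$ episodes. Apply Hoeffding's inequality to each entry with tolerance $1/H$. This gives $\|\hat C-C\|_F\le1$, except with probability at most $2H^2\exp(-\lfloor n/2\rfloor/(2H^2))$.

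In the remaining episodes, use
$$\tilde X_{ju}=\frac{A_j}{\sqrt2}\Big(Y_u-\sum_{l\ne j}\hat C_{lu}A_l\Big).$$
Given $\hat C$, these matrices are i.i.d., have entries bounded by $H$, and have mean $C/\sqrt2$. Moreover,
$$\sqrt2\,\tilde X_{ju}-C_{ju}=A_j\big(Y_u-\mathbb E[Y_u\mid A]\big)+A_j\sum_{l\ne j}(C_{lu}-\hat C_{lu})A_l .$$
The two terms are uncorrelated, so $\operatorname{Cov}(\tilde X_j)\preccurlyeq\frac12(1+\|\hat C-C\|_F^2)I$.

Apply the estimator of Theorem 3 with $d=m=K=B=H$. Multiply its output by $\sqrt2$ and clip each coordinate to $[-H,H]$. When $\|\hat C-C\|_F\le1$, the conditional value of $n\,\mathbb E\|\hat g-g\|^2$ is at most
$$(4c_*+o(1))\,H^{3/2}\sqrt{\log H}.$$
The exceptional event contributes at most $4nH^3$ times its probability, which is $o(1)$ uniformly for $n\ge2H^{14}$. Since $c_*<1$, the claim follows. ∎
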